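# Welfare Analysis in Dynamic Models without Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a dynamic binary choice model can be identified from one stationary cross-section, in which no agent is seen twice. The source of identification is a price that varies across agents, enters utility linearly, and does not affect state transitions. Under two completeness conditions, the distribution of price, state and choice identifies the welfare effect of every change in payoffs. It also identifies the transition law and the discount factor up to one scalar, the unit of time. If some action is known to move the state for sure, this scalar is identified too, and the cross-section determines the law of an infinitely long panel. In logit models the conditions hold generically on state spaces of any dimension. For finite logit models we use Ax's transcendence theorem to give conditions that are necessary and sufficient when transition probabilities are positive, outside a finite set of discount factors. We also show that in finite models the shock distribution generically need not be known. Finally, we give a root-$n$ estimator of the direct welfare effect of a treatment that uses only static regressions.

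## 1. Introduction

Empirical work with dynamic discrete choice models starts from observed transitions (Rust, 1987; Hotz and Miller, 1993). The researcher follows agents over time, learns how actions move the state, and uses this knowledge to separate current payoffs from continuation values. Welfare analysis appears to need the same data, because the value of a policy includes the path along which agents adjust to it.

Chernozhukov, Newey and Semenova (2019), henceforth CNS, found an exception. In a stationary population, average welfare is a multiple of average per-period utility, so no dynamic object is needed once payoffs are known. Their result covers averages with time-invariant weights. Their counterfactual welfare metric and their estimators of payoffs still use consecutive states, and they take the discount factor as known. This raises the question of how much dynamic data stationarity can replace.

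We show that it can replace all of it. Suppose agents face different permanent prices for one action, and that the price has no direct effect on transitions. The response of choices to the price reveals how agents trade the present against the future. The response of the stationary distribution reveals where those choices lead. Under rational expectations the two responses come from the same transition law, and together they determine it.

The first contribution is an identification theorem for general state spaces (Theorem 4.1). Payoffs, price sensitivities and transition kernels are all nonparametric, and the discount factor is unknown. No terminal action or finite dependence is assumed. The argument is constructive: it consists of a linear regression across prices, followed by an instrumental variable regression with the price as instrument. In logit models a single scalar price generically suffices, whatever the dimension of the state (Theorem 4.2).

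The second contribution says exactly when this works in a finite logit model (Theorem 4.3). Take positive transition probabilities that depend on the action, and exclude finitely many discount factors. Then all welfare effects are identified if and only if no two states have proportional demand curves. The whole model is identified, up to the unit of time, if and only if in addition the state has no exogenous component. These statements hold for every payoff function. With $N$ states, almost every set of $N+1$ prices is enough, and $N$ prices never are.

The third contribution shows that the result is not an artifact of the logit form. For an open and dense set of shock distributions, a finite model is identified even when that distribution is unknown (Theorem 4.4).

### 1.1. Literature Review

Identification of payoffs, counterfactuals and the discount factor is studied by Magnac and Thesmar (2002), Norets and Tang (2014), Abbring and Daljord (2020), and Kalouptsidi, Scott and Souza-Rodrigues (2021). These papers treat the transition law as part of the data. The debiased methods of CNS and of van der Laan, Bibaut and Kallus (2025) use sampled transitions. Liu and Lin (2026) identify the discount factor from variation across dates.

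The closest work recovers dynamics from behavior. An, Hu and Xiao (2021) identify beliefs about transitions from choice probabilities that vary over time, or with a second state variable about which beliefs are correct. Our regression across prices is in their spirit. Letcher et al. (2026) recover a transition kernel from numerical action values under many rewards. Batra (2026) shows that optimal actions alone do not determine the kernel, even when they are known for every state-action reward. We observe neither values nor rewards, and show that stationary distributions supply the missing information.

Moffitt (1993) estimates reduced-form dynamics from repeated cross-sections. Alvarez, Le Bihan and Lippi (2016) and Baley and Blanco (2021) express cumulative impulse responses through steady-state moments in models of lumpy adjustment. We know of no earlier result that identifies a nonparametric dynamic choice model from a single cross-section.

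Section 2 describes the model. Section 3 gives a static representation of welfare metrics. Section 4 contains the identification results, Section 5 discusses estimation, and Section 6 concludes. Proofs are in Appendices A–D.

## 2. Setup

An agent has a time-invariant characteristic $K=k$ in a set $\mathcal K\subseteq\mathbb R$ with at least two points. In period $t$ she observes a state $S_t$ in a standard Borel space and chooses $J_t\in\{0,1\}$. She receives $u_k(S_t,J_t)+\epsilon_t(J_t)$, and her next state is drawn from $P_{J_t}(S_t,\cdot)$. Each payoff function $u_k$ is bounded, and the discount factor is $\beta\in(0,1)$.

The shocks are i.i.d. over time and independent of current and past states, with $\mathrm E\,\epsilon_t(0)=0$. The difference $\epsilon_t(0)-\epsilon_t(1)$ has distribution function $G$, with a finite mean and a continuous positive density. Let $\ell(x)=\int_{-\infty}^xG(y)\,dy$. In the logit model, $\ell(x)=\ln(1+e^x)$.

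The value function $V_k$ and the value difference $z_k$ are the unique bounded solution of the Bellman equation
$$
V_k=u_k(\cdot,0)+\beta P_0V_k+\ell(z_k),\qquad z_k=u_k(\cdot,1)-u_k(\cdot,0)+\beta(P_1-P_0)V_k. \tag{2.1}
$$
Action 1 has probability $p_k(s)=G(z_k(s))$. We write $p_k(j\mid s)$ for the probability of action $j$, and $\ell_k=\ell(z_k)$.

**Assumption 2.1.** (1) $P_0$, $P_1$, $\beta$ and $G$ do not depend on $k$. (2) Given $K=k$, the process $(S_t,J_t)$ is stationary, with one-period law $m_k$ and state distribution $\pi_k$. The $\pi_k$ are mutually absolutely continuous. (3) For one fixed $\pi\in\{\pi_k\}$ and some $C<\infty$, $P_j(s,A\setminus\{s\})\le C\pi(A)$ for all $s$, $j$ and $A$.

Part (3) holds in every irreducible finite model, and whenever transition densities are bounded above and away from zero. Statements about states are understood up to $\pi$-null sets.

Define the annuitized value $W_k=(1-\beta)V_k$ and the operators
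$$
Q_j=\frac{\beta}{1-\beta}(I-P_j),\qquad B=\beta(P_1-P_0)(I-\beta P_0)^{-1}=(Q_0-Q_1)(I+Q_0)^{-1}. \tag{2.2}
$$
All three operators send the constant function $\mathbf 1$ to zero. Equation (2.1) is equivalent to
$$
(I+Q_j)W_k=R_k(\cdot,j):=u_k(\cdot,j)+\ell_k-jz_k,\qquad j=0,1. \tag{2.3}
$$
Eliminating $W_k$ gives an equation whose unique bounded solution is $z_k$:
$$
z_k=u_k(\cdot,1)-u_k(\cdot,0)+Bu_k(\cdot,0)+B\ell(z_k). \tag{2.4}
$$

**Assumption 2.2 (Price).** $u_k(s,j)=u(s,j)+j\,k\,d(s)$ for unknown bounded functions $u$ and $d$.

Under Assumption 2.2, equation (2.4) reads
$$
z_k=a+kd+B\ell_k,\qquad a:=u(\cdot,1)-u(\cdot,0)+Bu(\cdot,0). \tag{2.5}
$$
Behavior depends on $u$ only through $a$. This is the payoff of action 1 under the usual normalization $u(\cdot,0)=0$, and a panel reveals no more about $u$.

The data are the *cross-section* $\{m_k:k\in\mathcal K\}$. A quantity is *identified* if it is the same in all models that satisfy Assumptions 2.1–2.2 and generate this cross-section. Competing models may have different payoffs, transitions and discount factors. Until Section 4.3 they share the same $G$.

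A *policy* permanently adds a bounded function $\Delta(s,j)$ to payoffs. Let $W_k^\Delta$ and $z_k^\Delta$ solve the agent's new problem. The *welfare effect* of the policy on group $k$ is
$$
\tau_k(\Delta)=\int(W_k^\Delta-W_k)\,d\pi_k .
$$
It includes reoptimization and the entire adjustment path that starts from $\pi_k$.

**Example 2.1 (Preventive Care).** Let $S$ be a vector of health measurements, $J$ the use of a treatment, and $K$ a copayment fixed by an exogenously assigned plan. A one-time survey records $(K,S,J)$. The effect of treatment on future health is never observed.

**Example 2.2 (Engine Replacement).** As in Rust (1987), let $S$ be mileage on a finite grid. Keeping the engine pays $-c(s)$, and $P_0$ is upper triangular with a positive diagonal. Replacing it pays $-\mu k$, where $\mu>0$ and $k$ is the local price of an engine. The rows of $P_1$ are identical, and every mileage can be reached after replacement.

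## 3. Static Representation of Welfare Metrics

Equation (2.3) holds for each action separately. It can therefore be averaged over the choices of a different group.

**Proposition 3.1 (Static Representation).** *Under Assumption 2.1(1)–(2), for all $k,k'\in\mathcal K$ and every policy $\Delta$,*
$$
\int W_{k'}\,d\pi_k=\int R_{k'}\,dm_k, \tag{3.1}
$$
$$
\tau_k(\Delta)=\int\big[\Delta+\ell(z_k^\Delta)-\ell_k-j(z_k^\Delta-z_k)\big]\,dm_k. \tag{3.2}
$$

For $k'=k$, equation (3.1) is the CNS formula for group average welfare. The algebra is that of Hotz and Miller (1993), and of the performance difference lemma in reinforcement learning (Kakade and Langford, 2002; Mei et al., 2020).

**Example 3.1 (Direct Effect).** Let $K\in\{0,1\}$ be a treatment that adds $\Delta$ to payoffs. CNS decompose its effect using the counterfactual $\int V_1\,d\pi_0$. They estimate this counterfactual through the value function and its dual, by a method that also allows transitions to differ across groups. When transitions are common, (3.1) makes both objects unnecessary. In the logit model $R_k=u_k-\ln p_k(j\mid s)$, so their direct effect is $(1-\beta)^{-1}$ times
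$$
\tau_0(\Delta)=\mathrm E[\Delta(S,J)\mid K=0]+\mathrm E\Big[\ln\frac{p_0(J\mid S)}{p_1(J\mid S)}\,\Big|\,K=0\Big]. \tag{3.3}
$$
The first term is the gain at unchanged behavior. The second is the gain from reoptimizing, and it is strictly positive whenever behavior changes.

## 4. Identification from a Cross-Section

### 4.1. General State Space

**Assumption 4.1 (Completeness).** (1) If $b$ is bounded, $\int b\,d\pi=0$, and $k\mapsto\int b\,\ell_k\,d\pi$ is affine on $\mathcal K$, then $b=0$. (2) If $f$ is bounded and $\int f\,d\pi_k=0$ for all $k\in\mathcal K$, then $f=0$.

Both parts concern observed objects, since $z_k=G^{-1}(p_k)$. Part (2) is the bounded version of the completeness condition in Newey and Powell (2003).

**Theorem 4.1 (Identification).** *Suppose Assumptions 2.1–2.2 hold.*

1. *Under Assumption 4.1(1), $(a,d,B)$ is identified. So are the choice probabilities and the welfare effect under every policy.*
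2. *If Assumption 4.1(2) also holds, then $Q_0$ and $Q_1$ are identified. For each bounded $f$, the function $v=(I+Q_0)^{-1}f$ is the unique bounded solution of*
$$
\mathrm E\big[f(S)-J\,(Bf)(S)-v(S)\mid K=k\big]=0,\qquad k\in\mathcal K, \tag{4.1}
$$
*and $Q_1=Q_0-B(I+Q_0)$.*

**Corollary 4.1 (Transitions and Discount Factor).** *Under the conditions of Theorem 4.1(2), the identified set for $(\beta,P_0,P_1)$ consists of the admissible triples with the true $Q_0$ and $Q_1$. It is a single point if $\beta$ is known. It is also a single point if it is known that $P_j(s,\{s\})=0$ for some $j$ on a set of states of positive probability. In either case the cross-section determines the law of $(S_t,J_t)_{t\ge0}$ given $K$.*

The remaining ambiguity is the unit of time: a slower chain with a more patient agent can have the same $Q_j$. This has no consequence for counterfactual choices, stationary distributions or annuitized welfare, all of which depend on $(\beta,P_0,P_1)$ only through $Q_0$ and $Q_1$.

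Assumption 4.1 does not require as many prices as there are state variables. Let the state space be $[0,1]^D$. Let $\Theta$ be the set of continuous $(a,d)$ and continuous, strictly positive transition densities, with the uniform metric. A subset of $\Theta$ is *residual* if it contains a countable intersection of open dense sets. By Baire's theorem, such a set is dense.

**Theorem 4.2 (One Price in Any Dimension).** *In the logit model, fix any $D\ge1$, any $\beta$, and any nondegenerate interval $\mathcal K$. Assumption 4.1 holds on a residual subset of $\Theta$.*

Andrews (2017) establishes genericity of completeness among unrestricted joint distributions. Here the distributions are constrained to be the steady states of one dynamic program.

### 4.2. Necessary and Sufficient Conditions

Now let there be $N\ge2$ states, with $P_0+P_1$ irreducible. Consider two conditions.

**(C1) No exogenous component.** If $P_1h=P_0h$, then $h$ is constant.

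**(C2) No proportional demand curves.** For all $s\ne s'$ and all $j,j'$, the ratio $p_k(j\mid s)/p_k(j'\mid s')$ is a nonconstant function of $k\in\mathbb R$.

Condition (C1) fails, for instance, when the action has no effect on the next value of some nonconstant state variable. Condition (C2) compares only two states at a time.

**Theorem 4.3 (Characterization).** *Consider the logit model. There is a finite constant $C_N$, depending only on $N$, such that the following hold for each $(P_0,P_1)$.*

1. *(Sufficiency.) For all but at most $C_N$ values of $\beta$, and for every $(a,d)$:*
   - *(C2) implies that all welfare effects are identified;*
   - *(C1) and (C2) imply that $(a,d,Q_0,Q_1)$ is identified.*

   *This holds whenever $|\mathcal K|>C_N$, and also for Lebesgue-almost every set of $N+1$ prices.*

2. *(Necessity.) Suppose all transition probabilities are positive. Then, even if $\beta$ is known:*
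   - *if (C1) fails, (C2) fails, or $|\mathcal K|\le N$, then $(Q_0,Q_1)$ is not identified;*
   - *if $P_0\ne P_1$, and either (C2) fails or $|\mathcal K|\le N$, then some welfare effect is not identified.*

Sufficiency is the difficult direction. The $N$ demand curves solve a coupled nonlinear system, and a pairwise condition has to exclude linear relations among all of them. Appendix B shows that Ax's theorem reduces such relations to ones with integer coefficients, which can then be classified.

**Example 2.2 (Continued).** Since $P_1h$ is constant and $P_0$ is nonsingular, (C1) holds. Replacement probabilities tend to one as $k\to-\infty$ and to zero as $k\to\infty$. A constant ratio in (C2) therefore forces $z_k(s)=z_k(s')$ for all $k$. But $z_k(s)-z_k(s')\to c(s)-c(s')$ as $k\to-\infty$. Thus (C2) holds whenever maintenance cost is strictly increasing in mileage.

**Remark 4.1 (Exceptional discount factors exist).** Let $N=4$, and let $e_s$ denote the coordinate vectors. Let $P_0$ have rows $0.96e_s^\top+0.01\mathbf 1^\top$ for $s\le3$ and a uniform fourth row. Take $\beta=0.9$ and $B=e_4(e_3-e_1)^\top$. Then $P_1=P_0+\beta^{-1}B(I-\beta P_0)$ is a positive stochastic matrix. For suitable $(a,d)$, equation (2.5) is solved by
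$$
z_k=\big(0,\;k,\;k-\ln2,\;k+\ln(2+e^k)\big)^\top.
$$
Condition (C2) holds, but $\ell_k(1)-2\ell_k(2)+\ell_k(4)$ is constant. By Steps 4–5 in the proof of Theorem 4.3, some welfare effect is not identified.

### 4.3. Unknown Shock Distribution

Keep the finite irreducible model, and let $\mathcal K$ be an open interval. Let $K$ be a subsidy and measure utility in money, so that $d=\mathbf 1$ in all models. Competing models may now have any $G$ in the class $\mathcal G$ of Section 2. Give $\mathcal G$ the topology of locally uniform convergence of $\ell$ and its first two derivatives.

A *tie* is a pair $(k,k')\in\mathcal K^2$ at which states 1 and 2 have the same demand: $p_k(1)=p_{k'}(2)$. It is *regular* if this is the only equality among the $2N$ numbers $p_k(s),p_{k'}(s)$, and each of them has a nonzero derivative in the price. We also use the following condition, which holds for almost every $(P_0,P_1)$ when $N\ge3$.

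**(C3)** Every $2\times2$ minor of the first two rows of $B$ is nonzero.

**Theorem 4.4 (Unknown Shocks).** *Let $N\ge3$, and fix $(a,\beta,P_0,P_1)$ satisfying (C1) and (C3). The set $\mathcal G_0$ of distributions that produce a regular tie is open. For $G$ in an open dense subset of $\mathcal G_0$:*

1. *$Q_0$, $Q_1$, and the welfare effect of every price change within $\mathcal K$ are identified.*
2. *If $\mathcal K=\mathbb R$, then $(a,G)$ is identified up to a common location shift, and all welfare effects are identified.*

*Moreover, $\mathcal G_0=\mathcal G$ if $\mathcal K=\mathbb R$ and the differences $a(s)-a(s')$ are distinct across ordered pairs $s\ne s'$.*

The proof eliminates $G$ by comparing states with equal choice probabilities, a device familiar from Ahn and Powell (1993). It yields a rank condition on the observed demand curves that is sufficient for identification.

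## 5. Overview of Estimation and Inference

### 5.1. Finite State Space

Suppose that states and prices are finite in number, $G$ is known, and Assumption 4.1 holds. For each $s$, regress $z_k(s)$ across prices on $1$, $k$, and the differences $\ell_k(s')-\ell_k(N)$ for $s'<N$. By (2.5) and $B\mathbf 1=0$, the coefficients give $a(s)$, $d(s)$ and row $s$ of $B$.

Next let $\Pi$ have rows $\pi_k$, and let $M$ have rows $m_k(\cdot,1)$. Equation (4.1) gives
$$
(I+Q_0)^{-1}=I-(\Pi^\top\Pi)^{-1}\Pi^\top MB .
$$
Assumption 4.1 says that both design matrices have full column rank. The formulas are therefore continuously differentiable in the cell probabilities near their true values. By the delta method, substituting sample frequencies gives root-$n$ asymptotically normal estimators. The matrices may be poorly conditioned when $N$ is large or the range of prices is narrow.

### 5.2. Direct Effect with High-Dimensional States

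The direct effect (3.3) needs no completeness condition. Suppose $\Delta$ is known, and define
$$
\rho(s,j)=p_0(j\mid s)/p_1(j\mid s),\qquad r=d\pi_0/d\pi_1 .
$$
These functions are obtained from regressions of $J$ on $(S,K)$ and of $K$ on $S$. Take independent i.i.d. samples of size $n_k$ from $m_k$, with $n=n_0+n_1$ and $n_k/n\to\kappa_k>0$. Let $\mathbb E_{n,k}$ denote the sample mean in group $k$. Using cross-fitting with a fixed number of folds (Chernozhukov et al., 2018), set
$$
\widehat\tau=\mathbb E_{n,0}[\Delta+\ln\widehat\rho]-\mathbb E_{n,1}[\widehat r\,(\widehat\rho-1)].
$$

**Proposition 5.1 (Root-$n$ Inference).** *In the logit model of Example 3.1, suppose $r$, $\widehat r$ and $\ln\widehat\rho$ are uniformly bounded. Suppose also that on each fold, in the norm of $L^2(m_1)$,*
$$
\|\widehat r-r\|=o_P(1),\qquad \sqrt n\,\|\widehat\rho-\rho\|\big(\|\widehat\rho-\rho\|+\|\widehat r-r\|\big)=o_P(1).
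$$
*Then $\sqrt n(\widehat\tau-\tau_0(\Delta))\to_d N(0,\Omega)$, where*
$$
\Omega=\kappa_0^{-1}\mathrm{Var}(\Delta+\ln\rho\mid K=0)+\kappa_1^{-1}\mathrm E[r^2(\rho-1)^2\mid K=1].
$$
*The sample analog of $\Omega$ is consistent.*

Neither the estimator nor its variance formula involves the discount factor or the mixing time of the state.

## 6. Conclusions

In a stationary population, variation in a price across agents can take the place of variation over time. It identifies the welfare effect of every change in payoffs and, up to the unit of time, the transition law and the discount factor.

The results rely on stationarity, rational expectations, exclusion of the price from transitions, and the absence of persistent unobserved heterogeneity. We do not obtain rates for estimating the full transition law on a continuous state space, where (4.1) is an ill-posed inverse problem.

## Appendix A. Proofs for the General State Space

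**Proof of Proposition 3.1.** Stationarity of $m_k$ is equivalent to
$$
\int (Q_jv)(s)\,m_k(ds,dj)=0\quad\text{for every bounded }v. \tag{A.1}
$$
Integrating (2.3) for group $k'$ against $m_k$ gives (3.1). Doing the same for the payoffs $u_k+\Delta$ and $u_k$, and subtracting, gives (3.2). ∎

**Proof of Theorem 4.1.** Tildes denote a second model with the same cross-section. The two models share $z_k$ and $\ell_k$.

**Step 1.** Let $\mathcal D$ be the set of signed measures with a bounded density with respect to $\pi$. Write $\|\nu\|$ for total variation. By Assumption 2.1(3), every finite signed measure satisfies
$$
|\nu P_j|\le|\nu|+C\|\nu\|\pi .
$$
Hence $\nu P_j\in\mathcal D$ whenever $\nu\in\mathcal D$. In particular, $P_j$ is well defined on $L^\infty(\pi)$.

If $\nu'=\nu(I-\beta P_0)^{-1}$, then $\nu'=\nu+\beta\nu'P_0$, so $(1-\beta)|\nu'|\le|\nu|+C\|\nu'\|\pi$. Thus right multiplication by $B$ or by $(I+Q_0)^{-1}$ preserves $\mathcal D$, in either model.

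**Step 2.** By (2.5),
$$
(B-\widetilde B)\ell_k=\widetilde a-a+k(\widetilde d-d).
$$
For $\nu\in\mathcal D$, the measure $\nu(B-\widetilde B)$ lies in $\mathcal D$, has total mass zero, and integrates $\ell_k$ to an affine function of $k$. By Assumption 4.1(1) it is zero. Hence $B=\widetilde B$ on $L^\infty(\pi)$, and then $(a,d)=(\widetilde a,\widetilde d)$.

By (2.4), $z_k^\Delta$ solves
$$
z=a+kd+\Delta(\cdot,1)-\Delta(\cdot,0)+B\Delta(\cdot,0)+B\ell(z). \tag{A.2}
$$
The solution is unique in $L^\infty(\pi)$, because the Bellman operator is a contraction there. So $z_k^\Delta$ is identified, and (3.2) identifies $\tau_k(\Delta)$.

**Step 3.** Equation (A.1) can be written as $\int Q_0v\,d\pi_k=\int p_k\,(Q_0-Q_1)v\,d\pi_k$. For $v=(I+Q_0)^{-1}f$ we have $Q_0v=f-v$ and $(Q_0-Q_1)v=Bf$. This gives (4.1).

By Assumption 4.1(2), equation (4.1) has only one bounded solution. Hence $(I+Q_0)^{-1}$ is identified, and (2.2) gives $Q_1$. This step uses $B$ and the cross-section, but not $G$. ∎

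**Proof of Corollary 4.1.** Models with the same $(a,d,Q_0,Q_1)$ have the same choice probabilities by (2.5), and the same stationarity equations (A.1). Conversely, Theorem 4.1 identifies each $Q_j$ as an operator. Since the state space is standard Borel, it also identifies the signed kernel $Q_j(s,\cdot)$ for almost every $s$.

Given $\beta$, we have $P_j=I-(1-\beta)Q_j/\beta$. Under the second condition, $\beta/(1-\beta)$ is the essential supremum of $\max_jQ_j(s,\{s\})$. Finally, $(\pi_k,p_k,P_0,P_1)$ determines the law of the process. ∎

**Proof of Theorem 4.2.** The proof uses Lemma B.2 below. Normalize $u(\cdot,0)=0$ and work in $L^2[0,1]^D$. For primitives $\theta$, define two closed subspaces:

- $\mathcal H_1(\theta)$ is spanned by $\mathbf 1$ and the finite sums $\sum_ic_i\ell_{k_i}$ with $k_i\in\mathcal K$ and $\sum_ic_i=\sum_ic_ik_i=0$.
- $\mathcal H_2(\theta)$ is spanned by the stationary densities for $k\in\mathcal K$.

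The stationary densities are bounded above and away from zero. Assumption 4.1 therefore holds if both subspaces equal $L^2$. For a rational-valued dyadic step function $e$ and an integer $n\ge1$, let
$$
O_{e,n}=\{\theta\in\Theta:\ \mathrm{dist}(e,\mathcal H_i(\theta))<1/n\ \text{ for }i=1,2\}.
$$
It suffices to show that each $O_{e,n}$ is open and dense.

**Step 1 (Openness).** Consider uniformly bounded measurable primitives that converge in $L^2$, with transition densities uniformly bounded away from zero. Fix $k$. Each finite step of value iteration from zero converges in $L^2$ along the sequence. Value iteration itself converges at a uniform geometric rate. Hence $\ell_k$ and $p_k$ converge in $L^2$.

The same argument applies to the forward iteration of the state density, started from the uniform density. Its iterates are uniformly bounded, and the lower bound on transitions gives a uniform geometric rate (Doeblin's condition). So the stationary densities converge as well.

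A strict bound on the distance to a span is attained by a finite linear combination. It therefore persists along such a sequence, and $O_{e,n}$ is open.

**Step 2 (Finite models).** For fixed $\beta$, the hypotheses of Lemma B.2, including (C1), hold on a dense set of positive finite models. Indeed, (C1) holds for almost every $(P_0,P_1)$. So does (B.1), because each of its countably many determinants is a rational function of $(P_0,P_1)$ that equals one when $P_0=P_1$.

For (C2), let dots denote derivatives in $k$. Given the transitions, $(a,d)\mapsto(z_0,\dot z_0)$ is a homeomorphism with inverse
$$
a=z_0-B\ell(z_0),\qquad d=(I-B\,\mathrm{diag}\,p_0)\dot z_0 .
$$
Condition (C2) holds if the $2N$ logarithmic derivatives $(j-p_0(s))\dot z_0(s)$ are distinct. This is true on a dense set.

**Step 3 (Density).** Fix $\theta\in\Theta$ and $\varepsilon>0$. Choose a dyadic partition on whose cells $e$ is constant, fine enough that averaging $\theta$ over cells changes it by less than $\varepsilon$. The averaged primitives form a finite model whose states are the cells. By Step 2 and Lemma B.2, a further change of less than $\varepsilon$ gives a step model $\theta'$ with $e\in\mathcal H_1(\theta')\cap\mathcal H_2(\theta')$.

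Smooth $\theta'$ in all its arguments with the reflecting heat semigroup $H_t$ of the cube. This preserves bounds and the normalization of densities, so $H_t\theta'\in\Theta$. As $t\to0$, $H_t\theta'\to\theta'$ in $L^2$. By Step 1, $H_t\theta'\in O_{e,n}$ for small $t$. Also, for small $t$,
$$
\|H_t\theta'-\theta\|_\infty\le2\varepsilon+\|H_t\theta-\theta\|_\infty<3\varepsilon. \qquad∎
$$

## Appendix B. Proofs for the Finite Logit Model

For $p\in[0,1]^N$, let $P_p=P_0+\mathrm{diag}(p)(P_1-P_0)$. Since
$$
I-\mathrm{diag}(p)B=(I-\beta P_p)(I-\beta P_0)^{-1},
$$
the matrix $I-B\,\mathrm{diag}(p)$ is invertible. By the implicit function theorem, $z_k$ is continuously differentiable in $k$ for any $G$. In the logit model it is real analytic on $\mathbb R$.

For $p\in(0,1)^N$, let the row vector $\pi(p)$ be the stationary distribution of $P_p$. Its entries are positive and proportional to the principal minors of order $N-1$ of $I-P_p$. They are therefore ratios of polynomials of degree at most $N-1$, with a common denominator.

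**Lemma B.1.** *Suppose (C1) holds, $p\in(0,1)^N$, $c\in(0,\infty)^N$, and $\pi(p)f=0$. If the derivative of $\pi(\cdot)f$ at $p$ vanishes in every direction $\mathrm{diag}(c)(P_1-P_0)h$, then $f=0$.*

**Proof.** Since $\pi(p)f=0$, there is $h$ with $(I-P_p)h=f$. Put $g=(P_1-P_0)h$. Differentiate $\pi(p)(I-P_p)=0$ in the direction $\mathrm{diag}(c)g$, and multiply by $h$. This shows that the derivative of $\pi(\cdot)f$ equals $\sum_s\pi_s(p)c_sg_s^2$. Hence $g=0$. By (C1), $h$ is constant, so $f=0$. ∎

We use two published results.

**Ax's theorem** (Ax, 1971, Theorem 3). *Let $x_1,\dots,x_r$, with $r\ge1$, be real analytic functions on $\mathbb R$. Suppose no nontrivial rational linear combination of them is constant. Then $\mathbb R(x_1,\dots,x_r,e^{x_1},\dots,e^{x_r})$ has transcendence degree at least $r+1$ over $\mathbb R$.*

**Uniform finiteness** (Wilkie, 1996; van den Dries, 1998, Chapter 3). *Consider a family of subsets of $\mathbb R$ defined by one first-order formula in $+$, $\times$, $<$, $\exp$ and real parameters. Each member is a union of a uniformly bounded number of points and intervals.*

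Call a model *nonresonant* if
$$
\det(I+TB)\ne0\quad\text{for every rational }N\times N\text{ matrix }T. \tag{B.1}
$$
For fixed $(P_0,P_1)$, each determinant is a rational function of $\beta$ that equals one at $\beta=0$. Thus (B.1) fails for at most countably many $\beta$.

**Lemma B.2.** *In a nonresonant logit model satisfying (C2), Assumption 4.1(1) holds on every nondegenerate interval $\mathcal K$. If (C1) also holds, so does Assumption 4.1(2).*

The comparison of real and rational dimensions below follows the approach to generic powers in Bays, Kirby and Wilkie (2010). The use of complex zeros comes from work on uniqueness of neural network weights (Albertini, Sontag and Maillot, 1993).

**Proof.** By analyticity we may take $\mathcal K=\mathbb R$. In this proof, $z_s$ and $\ell_s$ denote the functions $k\mapsto z_k(s)$ and $k\mapsto\ell_k(s)$.

**Step 1 (Rational and real relations).** Let $q$ be the dimension of the rational span of $z_1,\dots,z_N$ modulo constants. Let $t$ be the transcendence degree of $\mathbb R(e^{z_1},\dots,e^{z_N})$ over $\mathbb R$. Then $t\le q$. Define
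$$
\Lambda=\{\lambda\in\mathbb Q^N:\ \lambda^\top\ell+\eta^\top z\text{ is constant for some }\eta\in\mathbb Q^N\},
$$
$$
L=\{b\in\mathbb R^N:\ b^\top\ell\text{ is affine in }k\}.
$$
Choose $\eta$ for each element of a basis of $\Lambda$, and extend linearly. This gives a rational matrix $T$ such that $\lambda^\top(\ell+Tz)$ is constant for all $\lambda\in\Lambda$. By (2.5), $\lambda^\top(I+TB)\ell$ is then affine. Nonresonance gives
$$
\dim_{\mathbb R}L\ge\dim_{\mathbb Q}\Lambda .
$$

**Step 2 (Ax's theorem).** Modulo constants, the rational span of all the $z_s$ and $\ell_s$ has dimension $r=q+N-\dim\Lambda$. By (C2), $r\ge1$. Choose a basis $x_1,\dots,x_r$ from among these functions.

Since $e^{\ell_s}=1+e^{z_s}$, each $e^{x_i}$ lies in $\mathbb R(e^{z_1},\dots,e^{z_N})$. By (2.5), each $x_i$ is a real linear combination of $1$, $k$, and a fixed set of $N-\dim L$ of the $\ell_s$. Ax's theorem therefore gives
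$$
q+N-\dim\Lambda+1\le t+1+N-\dim L .
$$
Together with the two inequalities of Step 1, this forces
$$
t=q,\qquad\dim L=\dim\Lambda. \tag{B.2}
$$

**Step 3 (Relations extend off the price curve).** The functions $z_s-z_s(0)$ generate a free abelian group of rank $q$. Let $w=(w_1,\dots,w_q)$ be a basis, and write $z_s=z_s(0)+n_s^\top w$ with $n_s\in\mathbb Z^q$.

Since $t=q$, the functions $e^{w_1},\dots,e^{w_q}$ are algebraically independent. Hence any polynomial relation among the $e^{z_s}$ that holds for all $k$ also holds at every point of $z(0)+\mathcal Z$, where
$$
\mathcal Z=\{(n_s^\top v)_{s\le N}:\ v\in\mathbb R^q\}.
$$

**Step 4 (Classifying the rational relations).** Take $\lambda\in\Lambda$, scaled so that $\lambda$ and its $\eta$ are integer vectors. Choose $v\in\mathbb R^q$ with rationally independent entries, and put $\gamma_s=n_s^\top v$. By Step 3,
$$
\prod_s\big(1+e^{z_s(0)+\gamma_s\omega}\big)^{\lambda_s}=c\,e^{-\omega\eta^\top\gamma} \tag{B.3}
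$$
for some $c>0$ and all real $\omega$. The identity extends to meromorphic functions of complex $\omega$.

Suppose $\lambda_s\gamma_s\ne0$ for some $s$, and choose such an $s$ with the largest $|\gamma_s|$. The zeros of $1+e^{z_s(0)+\gamma_s\omega}$ have real part $-z_s(0)/\gamma_s$. Their least distance from the real axis is proportional to $1/|\gamma_s|$.

The right side of (B.3) has no zeros or poles. So the zero nearest the real axis must be shared by another factor $s'$ with $\lambda_{s'}\gamma_{s'}\ne0$. By maximality, $|\gamma_{s'}|=|\gamma_s|$. Comparing real parts gives
$$
(z_{s'}(0),\gamma_{s'})=\pm(z_s(0),\gamma_s).
$$
By the choice of $v$, this means that $z_{s'}=\pm z_s$ identically. Then $p_k(1\mid s)$ equals $p_k(1\mid s')$ or $p_k(0\mid s')$ for all $k$, which contradicts (C2).

Thus $\lambda_s=0$ unless $z_s$ is constant. By (C2), at most one $z_s$ is constant. If there is none, (B.2) gives $L=\{0\}$. If $z_s$ is constant, then $e_s\in L$ and (B.2) gives $L=\mathbb Re_s$. In both cases no nonzero $b\in L$ has $b^\top\mathbf 1=0$. This is Assumption 4.1(1).

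**Step 5 (Stationary distributions).** By Step 4, the vectors $\ddot\ell(k)$ together with $\mathbf 1$ span $\mathbb R^N$. The space $\mathcal Z$ contains $\ddot z(k)=B\ddot\ell(k)$, and $B\mathbf 1=0$. Hence $\mathcal Z$ contains the range of $B$, which is the range of $P_1-P_0$.

Suppose $\pi_kf=0$ for all $k$. After clearing denominators, this is a polynomial relation among the $e^{z_s}$. By Step 3, $\pi(G(z))f=0$ on $z(0)+\mathcal Z$. Under (C1), Lemma B.1 with $p=G(z(0))$ and $c_s=p_s(1-p_s)$ gives $f=0$. ∎

**Proof of Theorem 4.3.** Steps 1–2 prove sufficiency. Steps 3–5 prove necessity.

**Step 1.** Given $(P_0,P_1)$, call $\beta$ *exceptional* if, for some $(a,d)$ satisfying (C2), a conclusion of Lemma B.2 fails with $\mathcal K=\mathbb R$. This is a first-order statement in $+,\times,<,\exp$, because (2.5) defines $z_k$ and linear equations define $\pi_k$. By Lemma B.2 the exceptional set is countable. By uniform finiteness its size is bounded in terms of $N$ alone.

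**Step 2.** The functions $k\mapsto\pi_kf$ and $k\mapsto b^\top\ell_k-c_0-c_1k$ are analytic. Unless they vanish identically, their zero sets contain no interval. Uniform finiteness then bounds the number of zeros in terms of $N$. Let $C_N$ exceed this bound and the bound of Step 1. For nonexceptional $\beta$, the conclusions of Lemma B.2 hold on every $\mathcal K$ with $|\mathcal K|>C_N$.

They also hold on almost every set of $N+1$ prices. Under (C2), the $N+1$ functions $1$, $k$ and $\ell_k(s)-\ell_k(N)$, for $s<N$, are linearly independent. Their determinant at $N+1$ prices is therefore a nonzero analytic function of those prices. Under (C1) and (C2), the same is true of the $N$ functions $\pi_k(s)$ at $N$ prices. Theorem 4.1 now gives sufficiency.

**Step 3.** From now on all transition probabilities are positive, and we normalize $u(\cdot,0)=0$. For any vector $v$ and any $b$ with $b^\top\mathbf 1=0$, set
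$$
\widetilde Q_j=Q_j(I+\varepsilon vb^\top). \tag{B.4}
$$
For small $\varepsilon\ne0$, these matrices come from positive stochastic matrices with the same $\beta$. Each $m_k$ still satisfies (A.1). To reproduce the cross-section, it remains only to reproduce $z_k$.

Suppose (C1) fails. Take a nonconstant $h$ with $Q_0h=Q_1h=:g$. Irreducibility gives $g\ne0$. Use $v=h+g$ and any $b\ne0$ with $b^\top\mathbf 1=0$. Then
$$
I+\widetilde Q_j=(I+Q_j)(I+\varepsilon gb^\top),
$$
so $\widetilde Q_j\ne Q_j$. Since $B=I-(I+Q_1)(I+Q_0)^{-1}$, we have $\widetilde B=B$. The same $(a,d)$ therefore gives the same $z_k$, and $(Q_0,Q_1)$ is not identified.

**Step 4.** Suppose there is $b\ne0$ such that
$$
b^\top\mathbf 1=0\quad\text{and}\quad b^\top W_k\text{ is affine on }\mathcal K. \tag{B.5}
$$
Since $\ell_k=(I+Q_0)W_k$, this is equivalent to the failure of Assumption 4.1(1). Such a $b$ exists in both remaining cases:

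- If $|\mathcal K|\le N$, then (B.5) imposes at most $N-1$ linear restrictions.
- If $p_k(j\mid s)/p_k(j'\mid s')$ is constant, then $R_k(s,j)-R_k(s',j')$ is affine. Let $b^\top$ be row $s$ of $I+Q_j$ minus row $s'$ of $I+Q_{j'}$. Then (B.5) follows from (2.3), and $b_s\ge1$.

Use this $b$ and any nonconstant $v$ in (B.4), so that $\widetilde Q_j\ne Q_j$. The original $(W_k,z_k)$ solves (2.3) for $\widetilde Q_j$ with payoffs
$$
u_k(\cdot,j)+\varepsilon(b^\top W_k)Q_jv .
$$
These payoffs are affine on $\mathcal K$. By (2.4), $z_k=\widetilde a+k\widetilde d+\widetilde B\ell_k$ on $\mathcal K$ for some $(\widetilde a,\widetilde d)$. This gives a second model that satisfies Assumption 2.2 and has the same cross-section.

**Step 5.** In Step 4, direct calculation gives
$$
(\widetilde B-B)(I+\widetilde Q_0)=\varepsilon Bvb^\top .
$$
If $P_0\ne P_1$, choose $v$ with $Bv\ne0$. Then $\widetilde Bf\ne Bf$ for some $f$. Consider the policy $\Delta(\cdot,0)=f$, $\Delta(\cdot,1)=f-Bf$. By (A.2), it leaves behavior unchanged in the first model and changes behavior in the second. By the logit form (3.3) of (3.2), its welfare effect equals $\int\Delta\,dm_k$ in the first model and is strictly larger in the second. ∎

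## Appendix C. Proof of Theorem 4.4

Each tie gives a point $(p_k,p_{k'})$ of the hyperplane
$$
H=\{(p,p')\in\mathbb R^{2N}:\ p(1)=p'(2)\}.
$$
Consider the following rank condition on the data.

**(R)** No nonzero polynomial on $H$ of degree at most $4N$ vanishes at all ties.

Steps 1–2 show that (R) implies identification. Steps 3–4 show that (R) holds generically.

**Step 1 (Identification of $B$).** Let $F(p)=(I-B\,\mathrm{diag}\,p)^{-1}\mathbf 1$. Differentiating (2.5) gives $\dot z_k=F(p_k)$. Hence
$$
\dot p_k(s)=\phi(p_k(s))F_s(p_k),\qquad\phi=G'\circ G^{-1}>0 .
$$
The same equation holds for any competing model with the same data. At a tie, $\phi$ takes the same value in the equations for states 1 and 2, and so does $\widetilde\phi$. Therefore
$$
\widetilde F_1(p)F_2(p')=F_1(p)\widetilde F_2(p') \tag{C.1}
$$
at every tie. By Cramer's rule, clearing denominators gives a polynomial of degree at most $4N$. Under (R), equation (C.1) holds on all of $H\cap[0,1]^{2N}$.

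Since $B\mathbf 1=\widetilde B\mathbf 1=0$, both $F$ and $\widetilde F$ equal $\mathbf 1$ at constant vectors. Taking $p'=p(1)\mathbf 1$ in (C.1) gives $\widetilde F_1=F_1$. Symmetrically, $\widetilde F_2=F_2$. Near zero,
$$
F_s(p)=1+\sum_iB_{si}\,p(i)+\sum_{i,l}B_{si}B_{il}\,p(i)p(l)+O(|p|^3).
$$
The linear terms determine the first two rows of $B$. For $i\ne l$, the quadratic terms determine $B_{si}B_{il}+B_{sl}B_{li}$ for $s=1,2$. By (C3), these two equations determine $B_{il}$ and $B_{li}$. Zero row sums determine the diagonal. Thus $\widetilde B=B$.

**Step 2 (The remaining objects).** Suppose $\pi_kf=0$ on $\mathcal K$. The numerator of $\pi(p)f$ has degree below $N$ and vanishes at all ties. By (R), it is identically zero. Lemma B.1 then gives $f=0$, so Assumption 4.1(2) holds. Step 3 in the proof of Theorem 4.1 identifies $Q_0$ and $Q_1$.

The derivatives $\dot z_k=F(p_k)$ and $\dot\ell_k=\mathrm{diag}(p_k)\dot z_k$ are now identified. So are the differences $z_{k'}-z_k$ and $\ell_{k'}-\ell_k$. Equation (3.2) gives the welfare effect of a price change from $k$ to $k'$.

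Now let $\mathcal K=\mathbb R$, and normalize $u(\cdot,0)=0$. For $k\le0$, monotonicity of the Bellman operator gives $0\le V_k\le V_0$. For $k\ge0$, the function $V_k-k/(1-\beta)$ is the value under payoffs $(-k,a)$. It lies between $V_0$ and the value of always choosing action 1 under those payoffs, which does not depend on $k$. By (2.1), $z_k-k\mathbf 1$ is bounded.

Hence $z_k(1)$ ranges over $\mathbb R$. It is identified up to an additive constant, so $G(z_k(1))=p_k(1)$ identifies $G$ up to location. Equation (2.5) identifies $a$ up to the same shift. This shift leaves (3.2) unchanged.

**Step 3 (Genericity).** By the contraction property and $\dot z_k=F(p_k)$, both $z_k$ and $\dot z_k$ depend continuously on $G$, uniformly on compact sets of prices. Regular ties therefore persist under small changes of $G$, at nearby prices. Hence $\mathcal G_0$ is open.

Let $n_*$ be the dimension of the polynomial space in (R). Let $\mathcal G_1$ consist of those $G$ with $n_*$ regular ties at which a basis of that space has a nonzero evaluation determinant. The set $\mathcal G_1$ is open for the same reason, and (R) holds on it. It remains to show that $\mathcal G_1$ is dense in $\mathcal G_0$.

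Take $G\in\mathcal G_0$. By the implicit function theorem, a regular tie lies on a short curve of regular ties. Along this curve, the $2N-1$ distinct values among $z_k(s),z_{k'}(s)$ are strictly monotone and stay in disjoint intervals. Choose $n_*$ ties on the curve. They involve $n_*(2N-1)$ distinct values of $z$.

Replace $\ell$ by $\ell+\psi$, where $\psi$ is smooth, compactly supported, and zero at all these values. If $\psi$ is small in $C^2$, then $G+\psi'\in\mathcal G$. At the chosen prices, the old $z_k$ still solves (2.5). So the chosen ties remain ties, and for small $\psi$ they remain regular.

The values of $\psi'$ at the chosen points can be set independently. Thus the $n_*$ points of $H$ move independently through open neighborhoods. The evaluation determinant is a nonzero polynomial in these points, so it is nonzero for some arbitrarily small $\psi$. This proves density.

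**Step 4 (Existence of a regular tie).** Let $\mathcal K=\mathbb R$. As $k\to-\infty$, the bound in Step 2 gives $\ell_k\to0$ and $p_k\to0$. Hence $z_k=a+k\mathbf 1+o(1)$ and $\dot z_k\to\mathbf 1$.

For very negative $k$, there is therefore a tie with $k'=k+a(1)-a(2)+o(1)$. Any other equality among the $2N$ values would require, in the limit, either $a(s)=a(s')$ with $s\ne s'$, or $a(s)-a(s')=a(1)-a(2)$ with $(s,s')\ne(1,2)$. Both are excluded when the differences are distinct. So the tie is regular for all sufficiently negative $k$. ∎

## Appendix D. Asymptotic Theory

**Proof of Proposition 5.1.** Fix a fold and condition on its training data. Write $\mathrm E_k$ for expectation under $m_k$. We have $dm_0=r\rho\,dm_1$ and $\mathrm E_1[\rho-1\mid S]=0$. By (3.3), the conditional bias equals
$$
\mathrm E_0\Big[\ln\frac{\widehat\rho}{\rho}-\frac{\widehat\rho}{\rho}+1\Big]+\mathrm E_1\big[(r-\widehat r)(\widehat\rho-\rho)\big].
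$$
Bounded payoffs make $\ln\rho$ bounded. The first term is then $O(\|\widehat\rho-\rho\|^2)$, and the second is at most $\|\widehat r-r\|\,\|\widehat\rho-\rho\|$ in absolute value. So the bias is $o_P(n^{-1/2})$.

Each estimated summand converges in mean square to its true counterpart. By Chebyshev's inequality, the centered sample mean of the difference is $o_P(n^{-1/2})$. Summing over folds,
$$
\widehat\tau=\mathbb E_{n,0}[\Delta+\ln\rho]-\mathbb E_{n,1}[r(\rho-1)]+o_P(n^{-1/2}).
$$
The central limit theorem gives the stated limit. Boundedness and mean square convergence of the summands give consistency of the variance estimator. ∎

## References

Abbring, J. and Ø. Daljord (2020). Identifying the discount factor in dynamic discrete choice models. *Quantitative Economics* 11.

Ahn, H. and J. Powell (1993). Semiparametric estimation of censored selection models with a nonparametric selection mechanism. *Journal of Econometrics* 58.

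Albertini, F., E. Sontag and V. Maillot (1993). Uniqueness of weights for neural networks. In *Artificial Neural Networks for Speech and Vision*. Chapman and Hall.

Alvarez, F., H. Le Bihan and F. Lippi (2016). The real effects of monetary shocks in sticky price models: A sufficient statistic approach. *American Economic Review* 106.

An, Y., Y. Hu and R. Xiao (2021). Dynamic decisions under subjective expectations: A structural analysis. *Journal of Econometrics* 222.

Andrews, D. (2017). Examples of $L^2$-complete and boundedly-complete distributions. *Journal of Econometrics* 199.

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics* 93.

Baley, I. and A. Blanco (2021). Aggregate dynamics in lumpy economies. *Econometrica* 89.

Batra, N. (2026). From optimal actions to world models: Identifiability of transition kernels in discounted MDPs. arXiv:2608.07301.

Bays, M., J. Kirby and A. Wilkie (2010). A Schanuel property for exponentially transcendental powers. *Bulletin of the London Mathematical Society* 42.

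Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Chernozhukov, V., W. Newey and V. Semenova (2019, revised). Welfare analysis in dynamic models. arXiv:1908.09173.

Hotz, V. J. and R. Miller (1993). Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies* 60.

Kakade, S. and J. Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.

Kalouptsidi, M., P. Scott and E. Souza-Rodrigues (2021). Identification of counterfactuals in dynamic discrete choice models. *Quantitative Economics* 12.

Letcher, A., M. Fellows, A. Goldie, J. Richens, J. Foerster and O. Richardson (2026). Inverting the Bellman equation: From $Q$-values to world models. arXiv:2606.21173.

Liu, H. and Z. Lin (2026). Identifying the discount factor in dynamic discrete choice with backward autoregressions. arXiv:2611.35350.

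Magnac, T. and D. Thesmar (2002). Identifying dynamic discrete decision processes. *Econometrica* 70.

Mei, J., C. Xiao, C. Szepesvári and D. Schuurmans (2020). On the global convergence rates of softmax policy gradient methods. *ICML*.

Moffitt, R. (1993). Identification and estimation of dynamic models with a time series of repeated cross-sections. *Journal of Econometrics* 59.

Newey, W. and J. Powell (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71.

Norets, A. and X. Tang (2014). Semiparametric inference in dynamic binary choice models. *Review of Economic Studies* 81.

Rust, J. (1987). Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher. *Econometrica* 55.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

van der Laan, L., A. Bibaut and N. Kallus (2025). Efficient inference for inverse reinforcement learning and dynamic discrete choice models. arXiv:2512.24407.

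Wilkie, A. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society* 9.
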